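# Minimax Optimal Bayes Mixtures for Markov Sources: A Half-Bit Gap and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized maximum likelihood (NML) distribution has the smallest possible worst-case regret, but many practical codes for sources with memory, such as context-tree weighting, are Bayes mixtures. For a Markov model of fixed size, a suitable prior makes the difference vanish. We show that for large alphabets there is a gap that no prior removes.

Consider Markov sources of any order. When the number of observations per context is large, but small compared to the alphabet size, the best Bayes mixture exceeds the NML regret by asymptotically half a bit per context. In part of this range the Dirichlet prior with hyperparameter 1/3 is optimal among all priors. For first-order sources with $m$ symbols and $\rho m^2$ observations, we find a sharp threshold $\rho_*\in(0.359,0.5]$. Below it every mixture loses an amount proportional to $m$, and from it onwards some mixture loses $o(m)$. In both regimes we determine the minimax regret up to a vanishing error per context.

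## 1 Introduction

A compressor or a predictor must commit to a probability distribution before seeing the data. Its regret is the code-length it pays beyond that of the best-fitting source in a given class. The NML distribution minimizes the largest regret [16], but its conditional probabilities are hard to evaluate. The usual substitute is a Bayes mixture, and much work has gone into choosing its prior.

For models of fixed size this approach succeeds. Priors whose regret converges to that of NML are known for memoryless sources [22, 24] and for Markov sources [20]. Text, however, involves alphabets so large that most symbols never occur in a given context. Jääsaari [6, 7] showed that for memoryless sources on such alphabets, the best symmetric Dirichlet prior has hyperparameter 1/3. The thesis [6] ends by asking how large alphabet mixtures behave in models with context.

We study this question for arbitrary priors. Take Markov sources of order $k$ on $m$ symbols, and sequences of length $n$. There are $S=m^k$ contexts, with $d=n/S$ observations per context and $\rho=d/m$ observations per transition. Let $R$ be the minimax regret. Let $B$ be the infimum of the worst-case regret over Bayes mixtures, where the prior may depend on $n$ and may couple the contexts in any way. Define $T\in(0,1)$ and $\Phi$ by

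$$\rho=\frac{T}{(1-T)^2},\qquad \Phi=-Sm\log(1-T)-n(1-T+\log T).\tag{1}$$

Our results are the following.

- If $d\to\infty$ and $d=o(m)$, then for any $k$ we have $B=\Phi+o(S)$ and $R=\Phi-\frac S2\log2+o(S)$ (Theorem 9).
- On every sufficiently large fixed alphabet, with the order growing suitably with $n$, all Bayes mixtures miss the minimax regret by a constant factor (Corollary 10).
- If $d\to\infty$ and $d=o(m^{2/3})$, independent $\mathrm{Dir}(1/3,\dots,1/3)$ priors attain $B$ up to $o(S)$ (Corollary 11).
- If $k=1$ and $\rho\to\rho_0\in(0,\infty)$, then $R=\Phi-\frac m2\log\frac{2(1+T)}{(1-T)^2}+o(m)$. Moreover, $B-R=o(m)$ if and only if $\rho_0\ge\rho_*$ (Theorem 18).

Informally, NML favors sequences that visit the contexts more evenly than chance would. A Markov source with diffuse transitions cannot produce such regularity, and mixing sources does not help. The gap closes when the spread of the transition probabilities is large enough to cover the sampling noise.

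Section 2 reduces NML to a problem about independent counts. Section 3 introduces our priors and defines $\rho_*$. Section 4 discusses earlier work and proves the half-bit gap, Section 5 establishes the threshold, and Section 6 lists what remains open.

## 2 Preliminaries

This section fixes notation and relates sequences to their transition counts.

### 2.1 Mathematical preliminaries

Logarithms are natural, $0^0=1$, and $c,C$ are positive constants that may change between lines. The centered normal density with variance $v$ is $g_v$. We write the Poisson probabilities as

$$\mathrm{Poi}(j;\lambda)=w(j)e^{-D(j\|\lambda)},\qquad w(j)=\frac{j^je^{-j}}{j!},\qquad D(j\|\lambda)=j\log\frac j\lambda-j+\lambda\ge0.$$

Stirling's formula gives $1\le1/w(j)\le\sqrt{2\pi(j+1)}$ and $w(j)\sim(2\pi j)^{-1/2}$.

Besides standard concentration inequalities, we use four published results.

**(a)** A doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n\ge e^{-n}$ [3, 4]. A positive matrix $A$ can be scaled to a doubly stochastic one [17]. Hence, by the Gibbs inequality, $\operatorname{per}A\ge\exp(-n+\sum P_{ij}\log(A_{ij}/P_{ij}))$ for every doubly stochastic $P$.

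**(b)** The de Bruijn graph on $m^k$ vertices has a simple cycle of every length from $1$ to $m^k$ [10].

**(c)** There are at most $\binom nj^2$ noncrossing partitions of $n$ points on a circle into $j$ parts [9].

**(d)** Let $Y$ be Poisson, or a sum of i.i.d. integer variables with span one and finite third moment. If $Y$ has variance $v$, then $\Pr(Y=y)=g_v(y-\mathbb EY)+O(1/v)$ uniformly in $y$ [14, Ch. VII].

### 2.2 Universal coding of Markov sources

A context is a word $s$ of length $k\ge1$. Reading the symbol $a$ leads to the context $s\cdot a$, and the initial context $s_0$ is fixed. If $a$ follows $s$ exactly $N_{sa}$ times in $x^n$, then $p_\theta(x^n)=\prod\theta_{sa}^{N_{sa}}$.

A *block* consists of the $m$ contexts that share their last $k-1$ symbols. They have the same $m$ successors, so $N$ splits into $S/m$ square matrices. Every context labels one row and one column, with sums

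$$r_s=\sum_aN_{sa},\qquad r'_t=\sum_{s\cdot a=t}N_{sa}.$$

An array is *balanced* if $r=r'$. For the counts of a sequence, $r-r'$ is determined by the final context. It vanishes when the sequence is *closed*, that is, ends in $s_0$.

The maximized likelihood is $\hat p=\prod N_{sa}^{N_{sa}}/\prod r_s^{r_s}$. The regret of a distribution $q$ is $\log(\hat p(x^n)/q(x^n))$, and $R=\log\sum\hat p(x^n)$ [16]. Write $\hat p(A)$ for the sum of $\hat p$ over a set $A$ of sequences. Every mixture has $q(A)\le\sup_\theta p_\theta(A)$, so

$$B\ge\log\hat p(A)-\log\sup_\theta p_\theta(A).\tag2$$

All limits are taken along sequences $(m,k,n)$ with $d\to\infty$ and $\rho$ bounded. In particular, $m\to\infty$.

### 2.3 Normalized maximum likelihood

Put $z=Te^{-T}$. The tree function identity gives $Z:=\sum_jj^jz^j/j!=1/(1-T)$, so that $\Phi=Sm\log Z-n\log(ez)$. The law

$$\nu(j)=\frac{j^jz^j}{j!\,Z}$$

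is the tilted Stirling ratio distribution of Yang and Barron [26]. It has mean $\rho$ and variance $\sigma^2=\rho(1+T)/(1-T)^2$. We also write $\nu$ for the law of an array of independent such entries. For an array with total $n$, define

$$M(N)=\hat p(N)\prod_s\frac{r_s!}{\prod_aN_{sa}!}=\frac{e^\Phi\,\nu(N)}{\prod_sw(r_s)}.\tag3$$

A sequence is determined by the list of symbols following each context. The product of multinomial coefficients in (3) therefore bounds the number of sequences with counts $N$. Summing over final contexts and using the AM–GM inequality, we obtain

$$R\le\Phi+\frac S2\log(2\pi d)+\log\max_\beta\nu(r-r'=\beta)+o(S).\tag4$$

For lower bounds we must turn arrays back into sequences. Call row $s$ *flat* if $d/2\le r_s\le2d$ and its entries are at most $\sqrt d$. Call $N$ *spread* if the sum of $r_s+d$ over the non-flat rows is at most $nd^{-1/4}$. Set $\ell=Sd^{-1/9}$.

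**Lemma 1.** *Under $\nu$, the array is spread except with probability $\exp(-cSd^{1/4})$.*

*Proof.* We have $\nu(j)\le(ez)^j$, where $ez\le e\rho$ and $ez$ is bounded away from one. Also $\mathbb Ee^{tr_s}\le\exp(dt+Cdt^2)$ for small $|t|$. Hence a row is non-flat with probability at most $e^{-c\sqrt d}$. For a small fixed $\eta$, the Cauchy–Schwarz inequality gives

$$\mathbb E\exp\big(\eta(r_s+d)\mathbf 1\{s\text{ non-flat}\}/\sqrt d\big)\le2.$$

Multiply over the rows and apply Markov's inequality. □

**Lemma 2.** *Let $\mathcal N$ be a family of balanced spread arrays with total $n$, with $r_{s_0}\ge1$ and all $r_s\le d^3$. If $k>1$, assume that all $r_s\ge1$. Let $A$ consist of the closed sequences whose counts have the row sums of some $N\in\mathcal N$ and differ from it in at most $2\ell$ rows and $2\ell$ columns. Then $\hat p(A)\ge e^{-o(S)}\sum_{N\in\mathcal N}M(N)$.*

*Proof.* Give each context $s$ a set of $r_s$ labeled visits. A *linking* is a permutation of the $n$ visits that sends each visit of $s$ to a visit of some $s\cdot a$. To specify a linking with counts $N$, assign symbols to the visits. Then, for each $t$, choose a bijection from the visits pointing to $t$ onto the visits of $t$. There are $\prod_sr_s!\cdot M(N)/\hat p(N)$ choices, and we pick one uniformly.

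We first bound its number of cycles. Order the contexts at random and charge each cycle to its last context. Let $j_s$ count the visits of $s$ whose orbit returns to $s$ through earlier contexts only. Given the other bijections, the first-return map at $s$ is a uniform permutation. The expected number of its cycles inside a given set of $j_s$ points is at most $(j_s/r_s)(1+\log r_s)$.

Let $L=\lceil d^{1/8}\rceil$. The sum $\sum_s\mathbb Ej_s/r_s$ splits into four parts.

- Non-flat contexts contribute at most $Sd^{-1/4}$.
- At most $Lnd^{-1/4}$ visits reach a non-flat context within $L$ steps. They contribute at most $2LSd^{-1/4}$.
- While the orbit of a uniform visit meets distinct flat contexts, its next context takes any given value with probability at most $2/\sqrt d$. Repetitions within $L$ steps thus contribute at most $2L^2S/\sqrt d$.
- Any remaining orbit meets $L$ distinct other contexts, which all precede $s$ with probability $1/(L+1)$.

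The expected number of cycles is therefore $O(Sd^{-1/8}\log d)$. So at least half of the linkings have at most $\ell$ cycles.

If there are several cycles, some block has visits in two of them. For $k=1$ this is trivial. For $k>1$ it holds because every context is visited and the de Bruijn graph is connected. Exchanging the images of these two visits merges the cycles. It preserves the row sums, alters at most two rows and two columns, and changes $\hat p$ by a factor of at most $(ed^3)^2$. Repeat until one cycle remains.

Undoing an exchange cuts a cycle into two arcs. The original linking is thus determined by the final cycle and a noncrossing partition with at most $\ell$ parts. By (c), a final cycle has at most $(en/\ell)^{2\ell}$ preimages. Read from the first visit of $s_0$, it spells a sequence in $A$, and each sequence comes from at most $\prod_sr_s!$ final cycles. The total loss is $\exp O(\ell\log d)=e^{o(S)}$. □

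## 3 Mixture codes

In this section we construct a family of priors with an exact regret formula, and use it to define the threshold.

### 3.1 A family of priors

It is known that $j^j$ is a moment sequence. The corresponding variable is the exponential of a reflected Landau variable, which Letac [11] uses to construct duals of the Poisson and multinomial families. We need a gamma factor in this variable.

**Lemma 3.** *There are independent variables $G\sim\mathrm{Gamma}(1/2)$ and $W$, with $W$ positive and bounded, such that $\mathbb E(GW)^j=j^j$ for all $j\ge0$.*

*Proof.* Let $f(u)=u\log u-\log\Gamma(u+\frac12)+\log\Gamma(\frac12)$. The integral formula for the trigamma function gives

$$f''(u)=\int_0^\infty t^2e^{-ut}\,\Pi(dt),\qquad\Pi(dt)=\Big(1-\frac t{2\sinh(t/2)}\Big)\frac{dt}{t^2}.$$

The measure $\Pi$ is positive and finite. Since $f(0)=0$, we have $f(u)=bu+\int(e^{-ut}-1)\Pi(dt)$ for some $b$. Take $W=e^{b-P}$, where $P$ is compound Poisson with jump measure $\Pi$. □

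Let $X=zGW$. Let $\mu$ and $\mu_j$ be the law of $X$ reweighted by $e^X$ and by $X^j$, respectively. Then

$$\mathrm{Poi}(j;x)\,\mu(dx)=\nu(j)\,\mu_j(dx).\tag5$$

Thus $\nu$ is a Poisson mixture with prior $\mu$ and posteriors $\mu_j$.

Draw $X_{sa}$ independently from $\mu$, and set $\Lambda_s=\sum_aX_{sa}$ and $\theta_{sa}=X_{sa}/\Lambda_s$. Reweighting this law by a bounded function $F(X)\ge0$ defines a prior. We write $\mathbb E_N$ for expectation with independent $X_{sa}\sim\mu_{N_{sa}}$.

**Lemma 4.** *On a sequence with counts $N$, the resulting mixture has regret*

$$\Phi+\log\mathbb E_\mu F-\log\mathbb E_N\Big[F\exp\sum_sD(r_s\|\Lambda_s)\Big].$$

*In particular, $B\le\Phi$ for all $m,k,n$.*

*Proof.* By Lemma 3,

$$\mathbb E_\mu[Fp_\theta(x^n)]=Z^{-Sm}z^n\prod N_{sa}^{N_{sa}}\;\mathbb E_N\Big[F\prod_se^{\Lambda_s}\Lambda_s^{-r_s}\Big].$$

Substitute $e^\Lambda\Lambda^{-r}=(e/r)^re^{D(r\|\Lambda)}$. For the last claim take $F=1$. □

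### 3.2 The critical ratio

Define $h(X)=\mathbb E[G\mid X]-\frac12$. Reweighting by a function of $X$ does not change this conditional expectation. After reweighting by $X^j$, the variable $G$ is $\mathrm{Gamma}(j+\frac12)$ and is still independent of $W$. Hence under $\mu_j$,

$$\mathbb Eh=j,\qquad J_j:=\operatorname{Var}h\le j+\tfrac12,\qquad\operatorname{Cov}(X,h)=\mathbb EX,\qquad\operatorname{Var}X\le C(j+1).\tag6$$

The last bound follows from $\mathbb EX^i=z^i(j+i)^{j+i}/j^j$. Put $J=\sum_j\nu(j)J_j$. By (5) and (6), under $\mu$ both $X$ and $h$ have mean $\rho$, and

$$\operatorname{Var}X=\sigma^2-\rho,\qquad\operatorname{Var}h=\sigma^2+J,\qquad\operatorname{Cov}(X,h)=\sigma^2.\tag7$$

In particular $\operatorname{Var}(h-X)=J-\rho$. This is the Fisher information of $\mu$ for a change of scale.

**Lemma 5.** *The equation $J=2\rho$ has a unique solution $\rho_*$, and $J>2\rho$ exactly when $\rho<\rho_*$. Moreover, $(7-\sqrt{17})/8\le\rho_*\le1/2$.*

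*Proof.* The $J_j$ do not depend on $z$, and

$$Z(J-2\rho)=J_0+\sum_{j\ge1}\frac{j^jz^j}{j!}(J_j-2j).$$

By (6), the constant term is positive and the other coefficients are negative. The series therefore decreases strictly in $\rho$. It is negative for $\rho>1/2$, because $J\le\rho+1/2$.

Since $\operatorname{Cov}(h-X,X)=\rho$, we also have $J-\rho\ge\rho^2/(\sigma^2-\rho)$. This exceeds $\rho$ when $\sigma^2<2\rho$, which is equivalent to $\rho<(7-\sqrt{17})/8$. □

## 4 Large alphabet coding

After reviewing earlier results, we determine $R$ and $B$ when $\rho\to0$. The order $k$ is unrestricted.

### 4.1 Related work

For fixed $m$ and $k$, Jacquet and Szpankowski [8] found the minimax regret up to $o(1)$. Takeuchi, Kawabata and Barron [20] attained it with a modified Jeffreys mixture. For growing alphabets, precise results exist in the memoryless case [13, 18].

Less is known when the two features are combined. Tatwawadi, Jiao and Weissman [21] and Han, Jana and Wu [5] study the expected redundancy of chains with many states, up to constant factors. Yang and Barron [25, 26] code the counts in each context with $\nu$. By (3), their code has worst-case regret at most $\Phi+\frac S2\log(2\pi d)+o(S)$. Our analysis starts from their distribution.

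Failures of Bayes mixtures are known in other settings. Barron, Roos and Watanabe [1] give a three-element model whose NML requires a signed prior. Takeuchi and Barron [19] enlarge non-exponential families in order to reach the minimax regret. Ryabko [15] constructs a class on which every mixture has linear regret. Our lower bounds concern the ordinary Markov model, where there is no asymptotic gap at fixed size.

### 4.2 Mixture codes for large alphabets

We first estimate the probability that an array is balanced.

**Lemma 6.** *If $\rho\to0$, then $\max_\beta\nu(r-r'=\beta)\le(4\pi d)^{-S/2}e^{o(S)}$.*

*Proof.* The characteristic function of $\nu$ satisfies $|\hat\nu(t)|\le e^{-\rho'(1-\cos t)}$, where $\rho'=\nu(0)\nu(1)\sim\rho$. By Fourier inversion, the probability is at most the average of $\prod_{s,a}|\hat\nu(t_s-t_{s\cdot a})|$ over the torus.

In one block, let $\alpha$ and $\alpha'$ be the averages of $e^{it_s}$ over the rows and over the columns. Then

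$$\sum(1-\cos(t_s-t_{s\cdot a}))=m^2(1-\operatorname{Re}\alpha\overline{\alpha'})\ge\frac{m^2}2(2-|\alpha|^2-|\alpha'|^2).$$

The row sets partition the contexts, and so do the column sets. By the Cauchy–Schwarz inequality, the probability is at most $I^{S/m}$, where $I$ is the average of $\exp(-\rho'm^2(1-|\alpha|^2))$ over $m$ angles.

Let $\eta=d^{-1/2}$. The region $|\alpha|\le1-\eta$ contributes at most $e^{-cm\sqrt d}$ to $I$. Elsewhere $1-|\alpha|^2\ge(2-\eta)(1-|\alpha|)$. For one of $\lceil d\rceil$ equally spaced angles $\omega$, we have $m(1-|\alpha|)\ge\sum_s(1-\cos(t_s-\omega))-Cm/d^2$. This region thus contributes at most

$$\lceil d\rceil e^{Cm/d}\Big(\int_{-\pi}^\pi e^{-(2-\eta)\rho'm(1-\cos t)}\frac{dt}{2\pi}\Big)^m=(4\pi d)^{-m/2}e^{o(m)}.\qquad□$$

Call an integer vector $r$ *admissible* if it has total $n$, all $|r_s-d|\le3d^{0.6}$, and its sums over the rows and over the columns of each block agree. By (b), adding the indicator of a suitable cycle to the constant $\lfloor d\rfloor$ gives an admissible $r^0$ with $|r^0_s-d|\le1$.

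**Lemma 7.** *If $\rho\to0$, there is $d'\sim d$ such that, uniformly over admissible $r$,*

$$\nu(\text{row and column sums both equal }r)\ge(2\pi d)^{-S}\exp\big(-|r-d|^2/d'-o(S)\big).$$

*Proof.* The blocks are independent. It suffices to show that one block has prescribed margins $r,r'$ with probability at least

$$(2\pi d)^{-m}\exp\Big(-\frac{|r-d|^2+|r'-d|^2}{2d'}-o(m)\Big).$$

By (5), we may draw $X$ from $\mu$ and then draw Poisson entries with means $X_{ij}$. Put

$$y_j=\sum_ir_i\theta_{ij},\qquad\Omega_{jl}=\sum_ir_i\theta_{ij}\theta_{il}\quad(j\ne l).$$

The variables $X_{ij}/\rho$ have mean one and a bounded exponential moment. With probability tending to one, all $\Lambda_i$ and $y_j$ are therefore $(1+o(1))d$. By the lower-tail bound for sums of nonnegative variables, also all $\Omega_{jl}\ge(1-o(1))d/m$.

By symmetry, $\mathbb Ey_j$ is the common average $\bar r$ of $r$ and $r'$. Both $\Lambda_i$ and $y_j$ have variance $O(d^2/m)=o(d)$. So we may also assume $|\Lambda-d|^2+|y-\bar r|^2=o(md)$. Fix such an $X$.

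The row sums equal $r$ with probability $\prod_iw(r_i)e^{-D(r_i\|\Lambda_i)}$, where

$$\sum_iD(r_i\|\Lambda_i)\le(1+o(1))\frac{|r-d|^2}{2d}+o(m).$$

For the columns, let $\mathcal L$ be the Laplacian with weights $\Omega_{jl}$, and solve $\mathcal Lu=r'-y$. Evaluating this equation at the largest and smallest coordinates of $u$ gives $\max u-\min u\le C|r'-y|_\infty/d=o(1)$. Hence

$$\theta'_{ij}=\theta_{ij}\Big(1+u_j-\sum_l\theta_{il}u_l\Big)$$

is a stochastic matrix with $\sum_ir_i\theta'_{ij}=r'_j$. The nonzero eigenvalues of $\mathcal L$ are at least $(1-o(1))d$, so

$$\mathcal D:=\sum_ir_iD_{KL}(\theta'_i\|\theta_i)=\big(\tfrac12+o(1)\big)u^\top\mathcal Lu\le(1+o(1))\frac{|r'-d|^2}{2d}+o(m).$$

Form a square matrix from $\theta$ by repeating row $i$ exactly $r_i$ times and column $j$ exactly $r'_j$ times. Its permanent divided by $\prod_jr'_j!$ is the conditional probability of the column sums $r'$. Apply (a) with the doubly stochastic entries $\theta'_{ij}/r'_j$. This bounds the probability below by $e^{-\mathcal D}\prod_jw(r'_j)$, as required. □

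The next lemma limits how evenly any single source can visit the contexts.

**Lemma 8.** *Let $A_0$ consist of the closed sequences with row sums $r^0$ in which at most $3\ell$ rows have an entry above $\sqrt d$. Then $\sup_\theta p_\theta(A_0)\le(2\pi d)^{-S/2}e^{o(S)}$.*

*Proof.* By the counting bound after (3), we may generate the rows as independent multinomials with parameters $(r^0_s,\theta_s)$. We bound the probability that $r'=r^0$ and at most $3\ell$ rows have a large entry.

Call row $s$ *heavy* if $\max_a\theta_{sa}>d^{-1/4}$. A heavy row has no entry above $\sqrt d$ with probability at most $e^{-cd^{3/4}}$. If there are more than $4\ell$ heavy rows, our probability is at most $2^Se^{-c\ell d^{3/4}}$, which suffices.

Otherwise, call a cell $(s,a)$ *exceptional* if $s$ is heavy or $\sum_{b\ge a}\theta_{sb}\le d^{-1/8}$. In a row that is not heavy, these cells have total probability at most $d^{-1/8}$. The sum of all exceptional entries is therefore at most $6d\ell$, except with the negligible probability $e^{-cd\ell}$.

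Reveal the columns of each block in increasing order, with the exceptional cells of each column first. The rest of the column sum is then a sum of independent Bernoulli variables with parameters at most $d^{-1/8}$.

Suppose the exceptional cells of the column sum to at most $d^{0.95}$. The rest must equal a specified $j\sim d$, and this has probability at most $(1+o(1))(2\pi d)^{-1/2}$. Indeed, if its mean differs from $j$ by more than $d^{2/3}$, use the Chernoff bound. Otherwise its variance is $v\sim d$, and its characteristic function is bounded by $e^{-v(1-\cos t)}$.

Let $\kappa_t$ be this bound for such a column $t$, and let $\kappa_t=1$ for other columns. Successive conditioning gives $\mathbb E\prod_t\mathbf 1\{r'_t=r^0_t\}/\kappa_t\le1$. Outside the negligible event, at most $6\ell d^{0.05}=o(S/\log d)$ columns have $\kappa_t=1$. The claim follows. □

These estimates give our first main result.

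**Theorem 9.** *If $d\to\infty$ and $d/m\to0$, with $k\ge1$ arbitrary, then*

$$R=\Phi-\frac S2\log2+o(S)\qquad\text{and}\qquad B=\Phi+o(S).$$

*Proof.* The upper bound on $R$ follows from (4) and Lemma 6, and that on $B$ from Lemma 4.

Apply Lemma 2 to the balanced spread arrays with margins $r^0$. With (3) and Lemmas 1 and 7, this gives $\hat p(A_0)\ge e^\Phi(2\pi d)^{-S/2}e^{-o(S)}$. Now (2) and Lemma 8 yield $B\ge\Phi-o(S)$.

Using all admissible margins in the same way gives

$$e^R\ge e^{\Phi-o(S)}(2\pi d)^{-S/2}\sum_{r\text{ admissible}}e^{-|r-d|^2/d'}.$$

To estimate the sum, take independent $\xi_s,\xi'_s$ with probabilities proportional to $e^{-2j^2/d'}$ on the integers $|j|\le d^{0.6}$. Then

$$\Pr(\xi_s-\xi'_s=j)\le(1+o(1))(\pi d)^{-1/2}e^{-j^2/d'}.$$

The vector $r^0+\xi-\xi'$ is admissible when $S/m+1$ linear forms agree on $\xi$ and $\xi'$. Together these forms take at most $(5md)^{S/m}\cdot5Sd=e^{o(S)}$ values, so they agree with probability at least $e^{-o(S)}$. The sum is therefore at least $(\pi d)^{S/2}e^{-o(S)}$. □

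Because the order is unrestricted, the gap persists on a fixed alphabet.

**Corollary 10.** *There are integers $d_0,m_0$ such that for all $m\ge m_0$, all $k\ge1$ and $n=d_0m^k$,*

$$B-R\ge\frac n{3d_0}\qquad\text{and}\qquad B\ge\Big(1+\frac1{3d_0\log m}\Big)R.$$

*Proof.* If the first claim failed, then for every integer $d$ there would be $m\ge d^2$ and $k$ with $B-R<S/3$. This contradicts Theorem 9, since $\frac12\log2>\frac13$. The second claim follows from $R\le n\log m$. □

This applies to context-tree weighting [23] of depth $k$ with any Bayes mixture at the nodes, since that code is a mixture of sources of order $k$.

### 4.3 Asymptotic properties of the 1/3-mixture

**Corollary 11.** *If $d\to\infty$ and $d=o(m^{2/3})$, independent $\mathrm{Dir}(1/3,\dots,1/3)$ priors have worst-case regret $B+o(S)$.*

*Proof.* Lemma 10 of [6] gives $j^j\le3^j\Gamma(j+\frac13)/\Gamma(\frac13)$ for integers $j\ge2$, and equality holds for $j=0,1$. Let $\Lambda/3\sim\mathrm{Gamma}(m/3)$. In a context visited $r$ times, the ratio of the maximized likelihood to the mixture is then at most

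$$r^{-r}\mathbb E\Lambda^r\le(ez)^{-r}\mathbb Ee^{z\Lambda}=(ez)^{-r}(1-3z)^{-m/3}.$$

Both $Z$ and $(1-3z)^{-1/3}$ equal $1+z+2z^2+O(z^3)$. The total regret is thus at most $\Phi+O(Sd^3/m^2)$. □

## 5 The threshold

In this section $k=1$ and $\rho\to\rho_0\in(0,\infty)$. We set $K=m^{0.01}$ and

$$R^*=\Phi-\frac m2\log\frac{2\sigma^2}\rho.$$

For a fixed finitely supported function $\psi$, define

$$b_s=\frac{r_s-r'_s}{\sqrt m},\qquad\delta_s=\frac{r_s-d}{\sqrt m},\qquad U_s=\frac1{\sqrt m}\sum_a\big(\psi(N_{sa})+\psi(N_{as})-2\mathbb E_\nu\psi\big).$$

### 5.1 Gaussian approximation

We begin with a form of Lindeberg's replacement argument (compare [2]).

**Lemma 12.** *Let $\xi_{sa}$ be $m^2$ independent vectors in $\mathbb R^2$ with $\mathbb E\exp(|\xi_{sa}-\mathbb E\xi_{sa}|/K)\le C$. Suppose the derivatives of $\Psi$ of order $j=1,2,3$ in any single $\xi_{sa}$ are $O(m^{-2j/5})$. Then replacing the vectors by Gaussian ones with the same means and covariances changes $\log\mathbb Ee^\Psi$ by $o(m)$.*

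*Proof.* Fix all vectors but one and expand $e^\Psi$ around the mean of that vector. The expectation is the value at the mean times $1+Q+O(K^3m^{-6/5})$. Here $Q=O(K^2m^{-4/5})$ depends on the law of the vector only through its covariance. The $m^2$ replacements thus change the logarithm by $O(K^3m^{4/5})$. □

The next lemma adds the exact balance constraints.

**Lemma 13.** *Let the $N_{sa}$ be independent, each constant, $\nu$-distributed, or Poisson with mean at most $2K$. Let $\mathcal G,\mathcal H$ be disjoint sets of symbols with $|\mathcal G|\ge m-m^{0.999}$ and $|\mathcal H|=\lceil m^{0.9}\rceil$. Let $(Y_s,Y'_s)$ be either $(\delta_s,U_s)$ or $(U_s,\delta_s)$, and fix $\lambda,t\ge0$. Assume that:*

1. *for $s\in\mathcal G$, the sum $\sum_{a\in\mathcal H}N_{sa}$ has $\nu$-distributed terms, or is Poisson with mean at least $m^{0.85}$;*
2. *uniformly on $\mathcal G$, the covariance of $(b_s,Y_s,Y'_s)$ tends to that of a centered Gaussian vector $(b,Y,Y')$ with $\operatorname{Var}b>0$;*
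3. *$\lambda\operatorname{Cov}((Y_s)_{s\in\mathcal G})\preceq(1-c)I$.*

*Put $\kappa=(2\pi\operatorname{Var}b)^{-1/2}\,\mathbb E[e^{(\lambda Y^2-tY'^2)/2}\mid b=0]$. Then, uniformly in $\beta$,*

$$\mathbb E\prod_{s\in\mathcal G}\mathbf 1\{b_s=\beta_s,\ |\delta_s|+|U_s|\le CK\}\,e^{(\lambda Y_s^2-tY_s'^2)/2}\le\Big(\frac\kappa{\sqrt m}\Big)^m\exp\Big(o(m)+C\sum_{\mathcal G}(\mathbb EY_s)^2\Big).$$

*Proof.* The entries $N_{sa}$ with $a\in\mathcal H$ occur only in the factor for $s$, and we integrate them first. A tilde denotes a statistic in which their contribution is replaced by its mean. By Bernstein's inequality, this replacement changes $Y_s$ and $Y'_s$ by at most $m^{-0.02}$, except with probability $\exp(-cm^{0.05})$. The exception is negligible, since the factor is at most $e^{CK^2}$.

By (d), the integrated factor is at most

$$\frac{1+o(1)}{\sqrt m}\big(g_{\epsilon_s}(\tilde b_s-\beta_s)+m^{-1/4}\big)\,e^{\lambda\chi(\tilde Y_s^2)/2}\,\big(e^{-t\tilde Y_s'^2/2}+m^{-1/4}\big).$$

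Here $m^{-0.15}\le\epsilon_s\le Cm^{-0.09}$, and $\chi(y)\le y$ is a smooth truncation of $y$ at a large multiple of $K^2$. The logarithm of the product satisfies Lemma 12, with $\xi_{sa}=(N_{sa},\psi(N_{sa}))$. We may therefore take the statistics to be Gaussian, and then remove $\chi$.

Let $\Sigma$ be their covariance and $\Sigma^\circ$ its block-diagonal part, with one $3\times3$ block for each $s$. Each entry of $N$ affects at most two symbols, so $\Sigma\preceq2\Sigma^\circ$ is bounded. The entries of $\Sigma-\Sigma^\circ$ are $O(K/m)$, so its trace norm is $O(K\sqrt m)$.

Expand the product. Each term is a positive constant times the expectation of $e^{\lambda|\tilde Y|^2/2}$ multiplied by normal densities in some set $\mathcal I$ of coordinates, with variances $\epsilon_i\ge m^{-0.15}$. Reweighting by $e^{\lambda|\tilde Y|^2/2}$ gives a Gaussian law with covariance

$$\Sigma'=\Sigma+\lambda\Sigma_{\cdot Y}(I-\lambda\Sigma_{YY})^{-1}\Sigma_{Y\cdot}.$$

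A Gaussian density is largest at its mean, so the expectation is at most

$$e^{C|\mathbb EY|^2}\det(I-\lambda\Sigma_{YY})^{-1/2}\det\big(2\pi(\Sigma'_{\mathcal I}+\operatorname{diag}\epsilon)\big)^{-1/2}.$$

Replacing $\Sigma$ by $\Sigma^\circ$ changes the log-determinants by $O(Km^{0.65})=o(m)$, uniformly in $\mathcal I$. The determinant factors then give the exact value of the term for independent centered blocks and $\beta=0$. Summing the terms yields $(\kappa+o(1))^{|\mathcal G|}$. □

### 5.2 The minimax regret

For the lower bound we use a Fourier integral, as in the enumeration of Eulerian digraphs [12].

**Lemma 14.** *Under $\nu$, the array is balanced and has total $n$ with probability at least $(4\pi\sigma^2m)^{-m/2}e^{-o(m)}$.*

*Proof.* Let $j=\lfloor\rho\binom m2\rfloor$. By (d), the diagonal has total $n-2j$ with probability at least $c/\sqrt m$. The upper triangle and the transposed lower triangle are independent copies. We require both to have total $j$ and the same vector $r-r'$. By Parseval's identity, this has probability equal to the torus average of $|f(t)|^2$, where

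$$f(t)=\frac1{2\pi}\int_{-\pi}^\pi e^{-i\omega j}\prod_{s<a}\hat\nu(\omega+\tau_{sa})\,d\omega,\qquad\tau_{sa}=t_s-t_a.$$

Restrict to $|t|_\infty\le m^{-0.45}$. Centering $\tau$ changes only the phase of $f$. So we may assume $\sum\tau=0$ and $\sum\tau^2\le m|t|^2\le m^{1.1}$.

Near zero, the logarithm $\Xi(\omega)$ of the integrand is analytic and satisfies

$$\operatorname{Re}\Xi(0)\ge-\frac{\sigma^2m|t|^2}2-o(m),\qquad\Xi'(0)=O(m^{1.1}),\qquad\Xi''=-\binom m2\sigma^2\big(1+O(|\omega|)+o(1)\big).$$

By Rouché's theorem there is a saddle point $\omega_0=O(m^{-0.9})$, and $\Xi(\omega_0)=\Xi(0)+O(m^{0.2})$. By periodicity, we may move the contour to the horizontal line through $\omega_0$. Outside a small fixed neighborhood of $\omega_0$, the integrand is $O(e^{-cm^2})$. Laplace's method then gives $|f(t)|\ge cm^{-1}|e^{\Xi(\omega_0)}|$.

Thus $|f(t)|^2\ge\exp(-\sigma^2m|t|^2-o(m))$. Integrating over the cube proves the claim. □

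Call $s$ *good* if both row $s$ and column $s$ have the following properties. All entries are at most $K$, the sum is within $K\sqrt m$ of $d$, and the number of entries equal to each $j$ is within $K\sqrt m$ of $m\nu(j)$.

Let $V=2\operatorname{Var}_\nu\psi$ and fix $\varepsilon>0$. Let $\mathcal T_i$ consist of the arrays that have a set $\mathcal G$ of at least $m-im^{0.995}$ good symbols with

$$\sum_{\mathcal G}\delta_s^2\le\sigma^2m,\qquad\sum_{\mathcal G}U_s^2\le(V+\varepsilon)m.\tag8$$

Let $A_1$ be the set of closed sequences with counts in $\mathcal T_3$.

**Lemma 15.** *Both $R$ and $\log\hat p(A_1)$ equal $R^*+o(m)$.*

*Proof.* Under $\nu$, a row or column violates goodness with probability at most $e^{-cK}$. The rows are independent, and so are the columns. Hence at most $m^{0.995}$ symbols fail to be good, except with probability $\exp(-cm^{1.005})$.

Fix $\mathcal H$ and let $\mathcal G$ be the set of good symbols outside it. Apply Lemma 13 with $t=0$ to each of the $e^{o(m)}$ possibilities for $\mathcal G$. With $\lambda=0$ we get $\kappa=(4\pi\sigma^2)^{-1/2}$, and (4) gives $R\le R^*+o(m)$.

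Given $b=0$, the limiting variances of $\delta_s$ and $U_s$ are $\sigma^2/2$ and $V$. A small $\lambda>0$ therefore multiplies $\kappa$ by $(1-\lambda\sigma^2/2)^{-1/2}$ or by $(1-\lambda V)^{-1/2}$. By Markov's inequality, the balanced arrays outside $\mathcal T_2$ have probability at most $(4\pi\sigma^2m)^{-m/2}e^{-cm}$.

With Lemma 1, it follows that Lemma 14 still holds when restricted to spread arrays in $\mathcal T_2$. By symmetry, also requiring $r_{s_0}\ge1$ costs at most a factor $m$. These arrays satisfy $\prod_s1/w(r_s)\ge(2\pi d)^{m/2}e^{-o(m)}$. Changing $2\ell=O(m^{8/9})$ rows and columns leaves them in $\mathcal T_3$. Lemma 2 and (3) now give $\log\hat p(A_1)\ge R^*-o(m)$. □

### 5.3 Below the threshold

**Lemma 16.** *If $\rho_0<\rho_*$, then $\psi$ and $\varepsilon$ can be chosen so that $\sup_\theta p_\theta(A_1)\le e^{-cm}$.*

*Proof.* We choose $\psi$ at $\rho=\rho_0$. Put $\varphi(x)=\sum_j\psi(j)\mathrm{Poi}(j;x)$ and $\gamma=\mathbb E_\mu[X\varphi'(X)]/\rho$. By (5) and (6), applied term by term,

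$$\gamma\rho=\mathbb E_\mu[(h-X)\varphi].$$

Such functions $\varphi$ are dense in $L^2(\mu)$. Indeed, if $f$ is orthogonal to all of them, every derivative of the Laplace transform of $f\mu$ vanishes at one. Let $\varphi$ approach $h-X$. Then $\gamma\rho$ and $\operatorname{Var}\varphi$ both approach $J-\rho$, which exceeds $\rho$ by Lemma 5. We can thus fix $\psi$ and $\varepsilon$ with

$$V':=V+2(\gamma^2\rho-\operatorname{Var}_\mu\varphi)>V+\varepsilon.$$

*Reduction to Poisson entries.* Fix $\theta$, the set $\mathcal G$ in (8), and the row sums outside $\mathcal G$. The last two have $e^{o(m)}$ possibilities. Bound the probability of the counts by the product of the multinomial row probabilities, and condition on the rows outside $\mathcal G$.

A row in $\mathcal G$ has multinomial probability $\prod_a\mathrm{Poi}(N_{sa};d\theta_{sa})/\mathrm{Poi}(r_s;d)$. Let $x_{sa}=\min(d\theta_{sa},2K)$ and $\Delta_s=d-\sum_ax_{sa}$. For $j\le K$ and $y\ge2K$, we have $\mathrm{Poi}(j;y)\le\mathrm{Poi}(j;2K)e^{-(y-2K)/2}$. By Stirling's formula, it remains to bound

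$$(2\pi d)^{m/2}e^{-\sum_{\mathcal G}\Delta_s/2}\;\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{\mathcal G}e^{\delta_s^2/2\rho}\Big].\tag9$$

Here the rows in $\mathcal G$ have independent Poisson entries with means $x_{sa}$. The event $\mathcal E$ requires balance, goodness on $\mathcal G$, and (8).

*Identification of the means.* Call $s\in\mathcal G$ *regular* if the Poisson entries of both its row and its column have two properties. The expected number equal to each $j$ is within $m^{0.999}$ of $m\nu(j)$, and their means sum to at most $d+m^{0.999}$.

A row or column that violates these conditions is compatible with goodness with probability at most $\exp(-cm^{0.998})$. If more than $\sqrt m$ symbols are irregular, independence gives $\Pr(\mathcal E)\le\exp(-cm^{1.49})$. The other factors in (9) are at most $\exp(Cm^{1.02})$, so we may assume this is not the case.

For regular $s$, the empirical laws of the means in its row and column are tight. Any limit has Poisson mixture $\nu$, and so equals $\mu$ by uniqueness of Laplace transforms. By Fatou's lemma, the first moments converge as well. Hence $\Delta_s=o(m)$, and the covariance of $(b_s,\delta_s,U_s)$ converges uniformly to that of

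$$\big(\xi_1-\xi_2,\ \ \xi_1,\ \ \gamma(\xi_1+\xi_2)+\xi_3\big).$$

Here the $\xi_i$ are independent centered normals with variances $\rho$, $\rho$ and $V-2\operatorname{Var}\varphi-2\gamma^2\rho$. We have used that $\operatorname{Cov}(\psi(N),N)=x\varphi'(x)$ when $N$ is Poisson with mean $x$.

*The estimate.* By Hoeffding's inequality, a random $\mathcal H$ satisfies assumption 1 of Lemma 13 for all regular $s$ with high probability. Fix one. Discarding $\mathcal H$ and the irregular symbols from the product in (9) costs $\exp(Cm^{0.92})$. Take $Y=\delta$ and $\lambda=1/\rho_0-\eta$ with $\eta>0$ small. Assumption 3 holds because the rows are independent. Moreover,

$$\kappa=\int g_\rho(x)^2e^{\lambda x^2/2}\,\mathbb Ee^{-t(2\gamma x+\xi_3)^2/2}\,dx\le\frac1{\sqrt{2\pi\rho(1+tV')}}.$$

The error $C(\mathbb E\delta_s)^2=C\Delta_s^2/m$ is at most $\Delta_s/2$. Using (8) to insert the exponential weights, we bound (9) by

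$$\exp\Big(\frac m2\big[\eta\sigma^2+t(V+\varepsilon)-\log(1+tV')\big]+o(m)\Big).$$

Choosing first $t$ and then $\eta$ small makes the bracket negative. □

### 5.4 Above the threshold

Both $\Lambda_s$ and $\frac12\sum_a(h(X_{sa})+h(X_{as}))$ estimate the number of visits to $s$. The prior below rewards their agreement.

**Lemma 17.** *If $\rho_0\ge\rho_*$, then $B\le R^*+o(m)$.*

*Proof.* We use three weights $F$ in Lemma 4, one for each of three classes of sequences. Averaging the three priors costs $\log3$.

*Class 1: nonuniform counts.* Let $\|A\|_\square$ be the largest absolute sum of a submatrix of $A$. Fix $\eta>0$, and suppose that $\|\mathbf 1\{N_{sa}=j\}-\nu(j)\|_\square>\eta m^2$ for some $j$. Then some submatrix of area at least $\eta m^2$ has an empirical law $\nu'$ with mean at most $\rho/\eta$ and $\|\nu'-\nu\|_1\ge\eta$.

For large $m$, these laws lie in a fixed compact subset of $\ell^1$ that excludes the limit of $\nu$. The map $\nu'\mapsto\sum_j\nu'(j)\mu_j$ is continuous in total variation. It is injective, because the density with respect to $\mu_0$ is the entire function $\sum_j\nu'(j)(x/zj)^j$. By compactness, there are finitely many sets of values of $X/z$ such that $\sum_j\nu'(j)\mu_j$ and $\mu$ always differ by at least $2c$ on one of them.

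Let $F_1$ indicate that, on some submatrix of area at least $\eta m^2$, the frequency of one of these sets differs from its $\mu$-probability by more than $c$. Hoeffding's inequality gives $\mathbb E_\mu F_1\le C4^me^{-cm^2}$ and $\mathbb E_NF_1\ge1/2$. For large $m$ the regret is thus below $R^*$. This remains true if $\eta\to0$ slowly enough. For the remaining sequences we may therefore assume

$$\sup_j\|\mathbf 1\{N_{sa}=j\}-\nu(j)\|_\square=o(m^2).\tag{10}$$

*Class 2: large deviations of row sums.* Put

$$\lambda_s=\frac{\Lambda_s-d}{\sqrt m},\qquad\lambda'_s=\frac{\sum_ah(X_{sa})-d}{\sqrt m},\qquad y_s=\frac{\frac12\sum_a(h(X_{sa})+h(X_{as}))-d}{\sqrt m}.$$

Let $\alpha_s=\mathbb E_N\lambda_s$. By (6), $\mathbb E_N\lambda'_s=\delta_s$ and $\mathbb E_Ny_s=\delta_s+O(m^{-1/2})$.

Let $F_2$ indicate that $|\lambda|^2+|\lambda'|^2\ge Lm$. Bernstein's inequality gives $\mathbb E_\mu\exp(c\min(\lambda_s^2,\sqrt m|\lambda_s|))\le2$, and likewise for $\lambda'_s$. The rows are independent, so $\mathbb E_\mu F_2\le2^{m+1}e^{-c\sqrt Lm}$.

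If $|\alpha|^2+|\delta|^2>4Lm$ with $L$ large, then (6) and Chebyshev's inequality give $\mathbb E_NF_2\ge1/2$. For a large fixed $L$, the regret is again below $R^*$.

*Class 3: all other sequences.* Fix a small $\varepsilon>0$ and set $\tau=\rho-J/2+\varepsilon$. By Lemma 5, $\tau\ge\varepsilon/2$ for large $m$. Take

$$F_3=\prod_s\big(e^{-(\lambda_s-y_s)^2/2\tau}+\varepsilon\big).$$

Under $\mu$, the vector $\lambda-y$ is centered. By (7), its covariance is $(\sigma^2/2-\rho+J/2)I$ plus a matrix of rank at most one. Applying Lemma 12 and expanding the product gives

$$\mathbb E_\mu F_3\le(\kappa_0+\varepsilon)^me^{o(m)},\qquad\kappa_0^2=\frac\tau{\sigma^2/2+\varepsilon}.\tag{11}$$

We turn to the posterior expectation. Let $\chi$ be a smooth truncation with $0\le\chi(x)\le x$, equal to $x$ up to a fixed level chosen below, and eventually constant. All but $o(m)$ symbols have $|\delta_s|\le\log m$. For these, $D(r_s\|\Lambda_s)\ge\chi((\lambda_s-\delta_s)^2)/2\rho-o(1)$. It thus suffices to bound $\mathbb E_Ne^\Psi$ from below, where

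$$\Psi=\log F_3+\frac1{2\rho}\sum_s\chi\big((\lambda_s-\delta_s)^2\big).$$

This is a sum of functions of $(\lambda_s,y_s)$ with bounded derivatives.

Let $\Gamma_j$ be the covariance of $(X,h)$ under $\mu_j$, and let $\bar\Gamma=\sum_j\nu(j)\Gamma_j$. Let $K'\le K$ tend to infinity slowly. By (10), and since the total is $\rho m^2$, the entries above $K'$ sum to $o(m^2)$. Replace their vectors $(X,h)$ by their means. By (6) and Jensen's inequality, this loses only $o(m)$.

The covariances are now $C_{sa}=\Gamma_{N_{sa}}\mathbf 1\{N_{sa}\le K'\}$. By (10), each coordinate of $C_{sa}-\bar\Gamma$ has cut norm $o(m^2)$. Make the entries Gaussian by Lemma 12, and interpolate their covariances linearly to $\bar\Gamma$. Along the interpolation, the derivative of $\log\mathbb Ee^\Psi$ is a weighted average of

$$\frac12\sum_{s,a}\big\langle\bar\Gamma-C_{sa},\ \nabla_{sa}^2\Psi+\nabla_{sa}\Psi\,\nabla_{sa}\Psi^\top\big\rangle.$$

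For $s\ne a$, each coordinate of the second matrix is a sum of boundedly many terms $f_sf'_a/m$ with $f,f'$ bounded. The derivative is therefore $o(m)$. So we may assume that all entries are Gaussian with covariance $\bar\Gamma$, and also that $\mathbb Ey_s=\delta_s$.

Put $u=y-\delta$. Under $\bar\Gamma$ we have $\operatorname{Var}h=J$ and $\operatorname{Cov}(X,h)=\rho$, so

$$\operatorname{Cov}u=\frac J2\Big(I+\frac{\mathbf 1\mathbf 1^\top}m\Big),\qquad\operatorname{Cov}(\lambda,u)=\frac\rho J\operatorname{Cov}u.$$

Hence $\zeta=\lambda-\delta-(\rho/J)u$ is independent of $u$, and $\mathbb E|\zeta|^2\le Cm$. The density of $u$ is at least $2^{-1/2}\prod_sg_{J/2}(u_s)$. Given $\zeta$, our lower bound therefore factorizes over the symbols.

Without the truncation and the summand $\varepsilon$, one factor equals $(\pi J)^{-1/2}\int e^{-Q(u)}du$, where

$$Q(u)=\frac{u^2}J+\frac{v^2}{2\tau}-\frac{(u+v)^2}{2\rho},\qquad v=\zeta_s+\Big(\frac\rho J-1\Big)u.$$

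The equation $\tau u=Jv/2$ has a solution. There the first two terms sum to $(u+v)^2/2(\rho+\varepsilon)$, so $\min Q\le0$. The leading coefficient of $Q$ is

$$\frac1{J\tau}\Big(\frac\rho4+\varepsilon\Big(1-\frac\rho{2J}\Big)\Big),$$

which is positive because $J\ge\rho$. For every $\zeta_s$, the factor is thus at least $\kappa_1$, where $\kappa_1^2=\tau/(\rho/4+\varepsilon)$.

With probability at least one half, at most $Cm/L'^2$ symbols have $|\zeta_s|>L'$, and each of them contributes at least $\varepsilon$. Choose $L'$ large. Then choose the truncation level so high that every other symbol contributes at least $\kappa_1e^{-\varepsilon}$. We obtain

$$\log\mathbb E_Ne^\Psi\ge m\log\kappa_1-2\varepsilon m-o(m).$$

Since $\kappa_1^2/\kappa_0^2=2\sigma^2/\rho+O(\varepsilon)$ and $\varepsilon/\kappa_0=O(\sqrt\varepsilon)$, Lemma 4 and (11) bound the regret by $R^*+O(\sqrt\varepsilon)m+o(m)$. As $\varepsilon$ is arbitrary, the claim follows. □

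We can now assemble the second main result.

**Theorem 18.** *For first-order sources with $m\to\infty$ and $n/m^2\to\rho_0\in(0,\infty)$,*

$$R=\Phi-\frac m2\log\frac{2(1+T)}{(1-T)^2}+o(m).$$

*If $\rho_0<\rho_*$, then $\liminf(B-R)/m>0$. If $\rho_0\ge\rho_*$, then $B-R=o(m)$.*

*Proof.* The formula for $R$ is Lemma 15. Below the threshold, apply (2) to $A_1$ and use Lemmas 15 and 16. Otherwise, combine Lemma 17 with $B\ge R$. □

## 6 Discussion

For Markov sources on large alphabets, there is a limit to what choosing a prior can achieve. When $d\to\infty$ and $d=o(m^{2/3})$, the 1/3-mixture already reaches this limit. Hierarchical priors and other ways of sharing information between contexts cannot improve its worst-case regret by more than $o(1)$ per context. NML is nevertheless half a bit per context better.

For first-order sources the gap is of lower order than the regret itself. For high orders on a fixed large alphabet it is a constant fraction of the regret. We have not made the constants in Corollary 10 explicit, and we do not know whether it holds for binary sources.

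The threshold is proved only for first-order sources. The size of the gap for $0<\rho<\rho_*$ remains open, as does the regime in which both $m$ and $\rho$ tend to infinity. It would also be useful to find a fast sequential predictor that recovers the missing half bit. By Theorem 9, it cannot be a mixture of the sources with which it competes.
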